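# RELAXATION OSCILLATIONS CAN BE CHAOTIC WITH THREE OR MORE QUEUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the order in which traffic visits $N$ parallel exponential FIFO queues when each Poisson arrival joins the queue with the smallest running average of observed, untruncated delays. The arrival rate is $1$ and the mean service times are $1+\varepsilon\beta_i$, with generic $0<\beta_1\le\dots\le\beta_N$ and sufficiently small $\varepsilon>0$. If $\beta_3<\beta_1+\beta_2$, the sequence of routes has positive entropy. If $\beta_3>\beta_1+\beta_2$, it alternates between the two fastest routes, with interruptions of density zero. In both cases the average delays grow like an explicit power of time. These conclusions hold with positive probability from a cold start, and with probability close to one from suitable warm starts.

**Key words** routing in queues; delay estimation; relaxation oscillations; chaos; entropy

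## 1 Introduction

Borkar and Touati [4], building on Borkar and Kumar [3], considered parallel routes on which every packet takes the route whose past delays have the smallest average. They observed that the traffic can swing from route to route, and described the swings as relaxation oscillations, periodic on a logarithmic time axis. Their example has two routes, so the traffic can only alternate. With more routes, one question precedes any choice of time axis: *in what order are the routes visited?*

We answer this for exponential FIFO queues with untruncated delays and generic service rates, when each queue falls just short of carrying the load alone. The order is chaotic if the shortfalls of the three fastest queues satisfy the strict triangle inequality, as they do for identical queues. If the inequality is reversed, it is essentially an alternation. By chaotic we mean that every prescribed sequence of $n$ routes has exponentially small probability, even though the relative noise in each burst of traffic tends to zero. No change of clock makes such an order periodic. The results hold on an event of positive probability, which is close to one for suitable initial estimates. Theorem 1 gives the precise statement.

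The cause is the lag in acknowledgements. When the traffic leaves a route, the packets still queued there push its estimate further up, so the estimates leapfrog one another. In our regime this damps perturbations when two routes take part, and amplifies them when three or more do.

The closest phenomenon we know is the chaos of the switched arrival system of Chase, Serrano and Ramadge [5] (see also [2]). That is a critically loaded deterministic fluid model in which the input moves at once to a buffer that empties. Chaos also occurs for multiplicative weights and related rules in routing games with static costs, when the product of step size and demand is large [6], [1], and for fictitious play in certain $3\times3$ games [10]. Moving averages over a fixed window produce Hopf bifurcations in fluid queues [9]. Here the packets are random, the step size is $1/n$, and the load is fixed at about $1/N$ of the total capacity. We know of no earlier result on the order of visits under this scheme.

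The proof borrows two general ideas. One is to detect hyperbolicity by an increasing indefinite quadratic form, following Lewowicz [7] (see also [11]). The other is that noise drives a recursion away from unstable orbits, as in Pemantle [8].

Section 2 sets up the model. Section 3 proves the result. Section 4 works out examples, and Section 5 lists what remains open.

## 2 The adaptation scheme

There are $N\ge2$ routes. The sources share their estimates, so we merge them into one stream.

1. *Traffic:* Packets arrive as a Poisson process of rate $1$. Route $i$ is a FIFO queue with independent exponential service times of mean $r_i$. A packet is acknowledged when its service ends, and its delay is its sojourn time.

2. *Delay estimation:* $\eta_i(t)$ is the number of acks from route $i$ up to time $t$, and $\gamma_i(t)$ is the average of their delays.

3. *Routing:* Each packet joins the *leader*, the route with the smallest $\gamma_i$. Ties are broken uniformly.

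This is the scheme of [4] on queues of the kind used in its numerical section. We do not impose the bounded delays or the cooperativity assumed in the convergence analysis of [4].

A *burst* is a maximal run of consecutive packets sent to one route. The *itinerary* $I_0,I_1,\dots$ lists the routes of the successive bursts. We assume:

**(A1)** $r_i=1+\varepsilon_i$ with $\varepsilon_i=\varepsilon\beta_i$, where $0<\beta_1\le\dots\le\beta_N$ and $\varepsilon>0$ is sufficiently small, depending on $\beta$.

**(A2)** No $\beta_i$ equals the unique solution $a$ of
$$\sum_i(1-\beta_i/a)^+=1. \tag{1}$$

Call the routes in $H:=\{i:\beta_i<a\}$ *major* and the others *minor*. Each term in (1) is less than $1$, so $|H|\ge2$. For $N\geq 3$, evaluating the sum at $\beta_3$ in place of $a$ gives
$$|H|\ge3\iff\beta_3<\beta_1+\beta_2 .$$

Define $\alpha$, $\pi_i$ and $q_i$ by
$$\pi_i:=\frac{(1-\varepsilon_i/\alpha)^+}{r_i^2},\qquad \sum_i\pi_i=1,\qquad q_i:=\frac1{\max(\alpha,\varepsilon_i)}. \tag{2}$$
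For small $\varepsilon$ this determines $\alpha$ uniquely, and $\alpha/\varepsilon\to a$ as $\varepsilon\to0$. We may therefore assume that $\varepsilon_i<\alpha$ and $\pi_i\ge\frac12(1-\beta_i/a)$ for major routes, that $\varepsilon_i>\alpha$ for minor routes, and that $q_i\ge20$ and $\varepsilon_i\le1/100$ for all routes.

The queues are initially empty. The *cold start*, used in [4], has $\eta_i=\gamma_i=0$ for all $i$. A *$\Gamma$-start* has distinct initial estimates and initial counts satisfying
$$\min_i\gamma_i=\Gamma,\qquad \Gamma^{q_i}\le\eta_i\le2\Gamma^{q_i},\qquad \gamma_i\le\Gamma(1+\Gamma/\eta_i). \tag{3}$$

## 3 Oscillation analysis

The constants $B,K,K_0,K_1,\dots$ depend only on $\beta$. We fix them first, then take $\varepsilon$ small, and then $\Gamma$ large. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\beta$ and $\varepsilon$. The symbol $o(1)$ refers to $\Gamma\to\infty$ and is uniform over states and steps. Choose $K_0\ge1$ with $16e^{-K_0}\le\min_{i\in H}(1-\beta_i/a)$, and put
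$$K_1:=2N(K_0+1)\beta_N/\beta_1,\qquad K:=2e^{K_1}.$$

We first study a Markov chain that processes one whole burst per step. Lemma 3 will identify it with the queuing system. A *state* is a list $(\eta_j,\gamma_j)_{j\le N}$. Let $i$ be its leader and $\gamma:=\gamma_i$ its *level*. Put
$$x_j:=\log\gamma_j,\quad m:=\log\gamma,\quad g:=\min_{j\ne i}x_j-m,\quad v_j:=\frac{2\gamma}{\eta_j},\quad v_*:=\gamma^{1-1/\alpha}.$$
We call $g$ the *gap*. Ties have probability zero and are ignored.

A step uses a fresh array of independent exponential variables $A_k$ of mean $1$ and $S_k$ of mean $r_i$. With $T_0=0$, define the arrival times, ack times, delays and running estimates
$$R_k=\sum_{l\le k}A_l,\quad T_k=\max(T_{k-1},R_k)+S_k,\quad D_k=T_k-R_k,\quad \gamma^{(k)}=\frac{\eta_i\gamma+\sum_{l\le k}D_l}{\eta_i+k}.$$
The lead is lost at ack $p:=\min\{k:\gamma^{(k)}>\gamma e^g\}$. By then $b:=\max\{k:R_k\le T_p\}$ packets have been sent. The step replaces $(\eta_i,\gamma_i)$ by $(\eta_i+b,\gamma^{(b)})$, so $x_i$ increases by $h:=\log(\gamma^{(b)}/\gamma)$.

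A state is *admissible* if $\gamma\ge\Gamma$ and, for all $j$,
$$K^{-1}\gamma^{q_j}\le\eta_j\le K\gamma^{q_j},\qquad x_j-m\le2v_j. \tag{4}$$
Every $\Gamma$-start is admissible. In an admissible state $v_j=O(\gamma^{-19})$ for all $j$. Since some major route is not the leader, we also have
$$v_j\ge\frac{2v_*}{K}\ \ (\text{all }j),\qquad v_j\le2Kv_*\ \ (j\in H),\qquad g\le4Kv_*\le2K^2v_i. \tag{5}$$
Define $s\ge1$ by
$$s^2-s=\varepsilon_i\,g/v_i. \tag{6}$$
Then $s\le1+2K^2\varepsilon_i$, which is at most $1.1$ for small $\varepsilon$.

Put $X_k:=\sum_{l\le k}(S_l-r_i)$, $Y_k:=R_k-k$ and $L:=\gamma^{1/100}$. The step is *regular* if
$$|X_k-X_l|+|Y_k-Y_l|\le L|k-l|^{1/2}\qquad\text{for }0\le k,l\le10\gamma/\varepsilon_i. \tag{7}$$
By Bernstein's inequality and a union bound, (7) fails with probability at most $\exp(-\gamma^{1/200})$.

**Lemma 1** Consider a step from an admissible state with leader $i$, and write $r,v,\eta$ for $r_i,v_i,\eta_i$. There is a centred random variable $\xi$ which, given the state, satisfies
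$$E\xi^2\ge c,\qquad E\xi^4\le C,\qquad Ee^{\lambda\xi}\le e^{C\lambda^2}\ \text{ for }|\lambda|\le c\sqrt\gamma, \tag{8}$$
and for which the following hold whenever the step is regular.

(a) $b=(2rs\gamma/\varepsilon_i)(1+O(\gamma^{-1/3}))$, $T_p\asymp\gamma$, and
$$h=r^2g+rsv+v\gamma^{-1/2}\xi+O(v\gamma^{-2/3}), \tag{9}$$
$$h=r^2g+\varepsilon_i\log(1+b/\eta)+O(v\gamma^{-1/3}), \tag{10}$$
$$v/2\le h-g\le3v/2. \tag{11}$$

(b) $\gamma^{(k)}=\gamma+O(\gamma^{-18})$ for $k\le b$, and $\gamma^{(k)}\le\gamma$ whenever $T_k\le3\gamma$. Moreover $\gamma^{(k)}$ is increasing on $p\le k\le b$, and $T_b-T_p\le3\gamma$.

**Proof** All packet indices below are at most $10\gamma/\varepsilon_i$, and non-integer subscripts are rounded down. Solving the recursion gives $T_k=rk+X_k+J_k$, where
$$0\le J_k=\max_{1\le l\le k}(r-\varepsilon_il+Y_l-X_{l-1})=O(L^2)$$
by (7). Hence
$$D_k=\varepsilon_ik+X_k-Y_k+O(L^2)=\varepsilon_ik+O(L\sqrt\gamma).$$
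Put $F(k):=\varepsilon_ik^2/2-\gamma k$ and $W_k:=\sum_{l\le k}(X_l-Y_l)$. Then
$$\Phi_k:=\sum_{l\le k}(D_l-\gamma)=F(k)+W_k+O(kL^2)=k\Big(\frac{\varepsilon_ik}2-\gamma+O(L\sqrt\gamma)\Big), \tag{12}$$
and $\gamma^{(k)}=\gamma+\Phi_k/(\eta+k)$.

Let $\bar p:=2s\gamma/\varepsilon_i$. By (6), $F(\bar p)=\bar p\gamma(s-1)=\eta\gamma g$. So $\gamma^{(k)}>\gamma e^g$ if and only if
$$\Phi_k>(\eta+k)\gamma(e^g-1)=F(\bar p)+O(1).$$
For $C$ large, (12) gives $\Phi_k\le F(\bar p)-L\sqrt\gamma$ when $1\le k\le\bar p-CL\sqrt\gamma$. It also gives $\Phi_k\ge F(\bar p)+L\sqrt\gamma$ when $k=\lceil\bar p+CL\sqrt\gamma\rceil$. Thus $p=\bar p+O(L\sqrt\gamma)$.

The increments of $\Phi$ are $O(\gamma)$, so $\Phi_p=F(\bar p)+O(\gamma)$. Also $W_p-W_{\bar p}=O(L^2\gamma)$ and $F'(\bar p)=\gamma(2s-1)$. Expanding (12) at $\bar p$ yields
$$p-\bar p=-\frac{W_{\bar p}}{\gamma(2s-1)}+O(L^2).$$
From $R_b\le T_p<R_{b+1}$ we get $b+Y_b=rp+X_p+O(L^2)$. This gives first $b=r\bar p+O(L\sqrt\gamma)$ and then, by (7),
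$$b-r\bar p=r(p-\bar p)+X_{\bar p}-Y_{r\bar p}+O(L^2\gamma^{1/4}).$$
Expanding (12) at $r\bar p$, where $F'=\gamma(2rs-1)$, we obtain
$$\Phi_b=F(r\bar p)+2\gamma^{3/2}\xi+O(L^2\gamma^{5/4}).$$
Here $\xi$ is defined, whether or not the step is regular, by
$$2\gamma^{3/2}\xi:=W_{r\bar p}-\frac{r(2rs-1)}{2s-1}W_{\bar p}+\gamma(2rs-1)(X_{\bar p}-Y_{r\bar p}).$$

Now $h=\frac{v}{2\gamma^2}\Phi_b\,(1+O(v))$, and
$$\frac v{2\gamma^2}F(r\bar p)=\frac{v(r^2s^2-rs)}{\varepsilon_i}=r^2g+rsv.$$
This proves (9). On a regular step $\xi=O(L)$ and $\varepsilon_i\log(1+b/\eta)=rsv(1+O(\gamma^{-1/3}))$, which gives (10). By (6) and (9), $(h-g)/v=s((r+1)s-1)+o(1)$, which gives (11).

The variable $\xi$ is a linear combination of $O(\gamma)$ independent centred exponential variables. Its coefficients are determined by the state and are $O(\gamma^{-1/2})$. This gives the two upper bounds in (8). For the roughly $2s\gamma$ indices $\bar p<l\le r\bar p$, the coefficient of $S_l-r$ is $(\lfloor r\bar p\rfloor-l+1)/(2\gamma^{3/2})$. This gives the lower bound.

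The first claim in (b) follows from $\Phi_k=O(\gamma^2)$. If $T_k\le3\gamma$, then $k\le4\gamma$, so $D_l<\gamma$ for all $l\le k$. For $p\le k\le b$ we have $D_k\ge3\gamma/2$, which exceeds the running estimate. Finally $T_b-T_p=2rs\gamma+O(L\sqrt\gamma)\le3\gamma$. $\square$

The main terms of (10) are linear in the increments of $x_i$, $m$ and $\log\eta_i$. We can therefore sum (10) without knowing the itinerary. This is why the growth of the delays can be computed even when the itinerary is unpredictable.

**Lemma 2** From a $\Gamma$-start, the chain stays admissible as long as its steps are regular. After $n$ regular steps its level satisfies
$$\gamma^{(1-\alpha)/\alpha}\asymp\Gamma^{(1-\alpha)/\alpha}+n. \tag{13}$$
The event $G$ that all steps are regular has probability $1-o(1)$.

**Proof** Suppose that states $0,\dots,n-1$ are admissible and that the steps from them are regular. By (11), each step passes the lead to the route with the second smallest estimate and raises $m$ by $g$. The old leader $i$ ends at most $3v_i/2$ above the new $m$, and $v_i$ changes by a factor $1+o(1)$. For every other route, $x_j-m$ decreases and $v_j$ increases. So state $n$ satisfies the second condition in (4).

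For the first condition we use the bound, valid for fixed $\nu>0$,
$$\sum_{\text{steps led by }i}v_i\gamma^{-\nu}=O(\Gamma^{-\nu}). \tag{14}$$
It follows by comparison with an integral, since each term is $O(b\,\eta_i^{-1-\nu/q_i})$ and $b$ is the increment of $\eta_i$.

In each of the states $0,\dots,n$, let $U_i$ be the sum of the gaps of the earlier steps led by $i$. Put
$$\tau:=m-m(0)=\sum_iU_i,\qquad z_i:=\log\frac{\eta_i}{\eta_i(0)}-q_i\tau,\qquad V_i:=\pi_i\,(x_i-x_i(0))-U_i.$$
We have $x_i-x_i(0)=\tau+o(1)$. Summing (10) and using (14) gives
$$\tau=r_i^2U_i+\varepsilon_i(z_i+q_i\tau)+o(1).$$
Since $1-\varepsilon_iq_i=r_i^2\pi_i$ and $\sum_i\pi_i=1$, it follows that
$$V_i=\varepsilon_iz_i/r_i^2+o(1),\qquad \sum_iV_i=o(1). \tag{15}$$

If $i$ is minor, then $V_i=-U_i$. By (5), each of its gaps is $O(v_i\gamma^{-\nu})$ with $\nu=1/\alpha-q_i>0$. So (14) gives $V_i=o(1)$, and hence $z_i=o(1)$. Consequently
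$$\sum_{i\in H}\varepsilon_iz_i/r_i^2=o(1). \tag{16}$$

Now suppose that a major route $i$ leads a step from a state with $z_i\le-K_0$. By (16), some other major route $j$ has $z_j\ge0$, so $\eta_j\ge e^{K_0}\eta_i/2$. Therefore
$$g\le2v_j\le4e^{-K_0}v_i\le8e^{-K_0}h\le\pi_ih,$$
and the step does not decrease $V_i$.

The quantity $V_i$ starts at $0$, changes only at steps led by $i$, and changes by $o(1)$ at each of them. We have just seen that it can decrease only when $z_i>-K_0$. By (15), it follows that $V_i\ge-\varepsilon_iK_0/r_i^2-o(1)$ throughout, so $z_i\ge-K_0-1$. Then (16) gives $z_i\le K_1$. Thus $|z_i|\le K_1$ for every route, which with (3) proves the first condition in (4).

The total count $\Sigma:=\sum_j\eta_j\asymp\gamma^{1/\alpha}$ increases by $b\asymp\Sigma^\alpha$ at each step. So $\Sigma^{1-\alpha}$ increases by an amount $\asymp1$, which is (13). Summing the failure probabilities $\exp(-\gamma^{1/200})$ along (13) gives $P(G^c)=o(1)$. $\square$

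**Lemma 3** From a $\Gamma$-start, the queuing system and the chain can be coupled so that, on $G$, the bursts of the system are exactly the steps of the chain.

**Proof** Drive the system by the arrays of the chain. At each change of leader, discard the unused part of the current array, including the running interarrival time, and begin the next array. Packets already sent keep their service times. By memorylessness the system has the correct law.

On $G$, we claim that at the start of each burst every route except the previous leader is empty and has its chain estimate. We also claim that the previous leader's estimate increases to its chain value within time $3\gamma$, where $\gamma$ is the current level, and that its queue is then empty.

Assume this for one burst. By Lemma 1(b), the leader's estimate stays at most $\gamma$ for time $3\gamma$, so it keeps the lead during that time. Afterwards all other estimates are constant and equal to their chain values. Hence the lead changes at time $T_p$, after $b$ packets have been sent. Lemma 1(b) and the monotonicity of the level give the claims for the next burst. $\square$

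**Lemma 4** There is a $B$ such that, as long as all steps are regular, each major route leads at least once in any $B$ consecutive steps.

**Proof** Over a bounded number of steps, $v_*$ changes by a factor $1+o(1)$. By (5) and (11), a step raises its leader's $x_i$ by at least $v_*/K$. Among any $N+1$ consecutive states some leader repeats, so $m$ rises by at least $v_*/(2K)$ in every $N$ steps. For a major route, $x_j$ starts at most $4Kv_*$ above $m$ and stays fixed until $j$ leads. Since $m\le x_j$ always, $B=N\lceil8K^2+2\rceil$ suffices. $\square$

We next compare two trajectories that have the same itinerary. By (6) and (9), the slope of $h$ as a function of $g$ is close to
$$\kappa_i:=r_i^2+r_i\varepsilon_i\ge1+3\beta_1\varepsilon .$$
Put $\omega:=\sum_{j\in H}\kappa_j^{-1}-1$, which is positive for small $\varepsilon$. For $\delta\in\mathbb R^H$ and $i\in H$, define
$$Q_i(\delta):=\sum_{j\in H}\frac{\delta_j^2}{\kappa_j}-\delta_i^2-\frac1\omega\Big(\sum_{j\in H}\frac{\delta_j}{\kappa_j}-\delta_i\Big)^2 .$$

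**Lemma 5** The form $Q_i$ is unchanged when a constant is added to all coordinates. Let $i\ne i'$ be major and put $d:=\delta_{i'}-\delta_i$. For a real number $\sigma$, let $\delta'$ be obtained from $\delta$ by adding $\kappa_id+\sigma$ to coordinate $i$. Then
$$Q_{i'}(\delta')-Q_i(\delta)=(\kappa_i-1)d^2+2y\sigma+\frac1{\kappa_i}\Big(1-\frac1{\kappa_i\omega}\Big)\sigma^2, \tag{17}$$
where $y:=d-(\kappa_i\omega)^{-1}\sum_{j\in H}(\delta_j-\delta_i)/\kappa_j$.

**Proof** Write $Q=\Theta-\Lambda^2/\omega$, where $\Lambda$ is the expression in parentheses in the definition of $Q$. Adding $u$ to all coordinates adds $2u\Lambda+u^2\omega$ to $\Theta$ and $u\omega$ to $\Lambda$, so $Q$ is unchanged. We may therefore take $\delta_i=0$. Then $\Theta$ increases by $(\kappa_id+\sigma)^2/\kappa_i-d^2$, and $\Lambda$ increases by $\sigma/\kappa_i$. Substituting gives (17). $\square$

**Remark** The number of major routes enters here. As $\varepsilon\to0$, the coefficient of $\sigma^2$ in (17) tends to $1-1/(|H|-1)$. For $|H|\ge3$ and small $\varepsilon$ it is at least $1/3$, so both the dynamics and centred noise push $Q$ upward. For $|H|=2$ it is negative.

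**Lemma 6** Let $|H|\ge3$. Suppose that the chain has reached level $\gamma$ from a $\Gamma$-start by regular steps. Let $\gamma^{3/2}\le\ell\le\gamma^3$ and $w_0,\dots,w_\ell\in H$. Consider the event that the next $\ell$ steps are regular and that the leaders, beginning with the present one, are $w_0,\dots,w_\ell$. Given the past, its probability is at most $e^{-c\ell}$.

**Proof** Run two independent continuations, and mark the second with a tilde. Let $\mathcal E$ be the event that both do what is described. The probability in question is $P(\mathcal E)^{1/2}$.

In this proof $\gamma,v_*,v_j$ keep their values at the start of the window. On $\mathcal E$ all states are admissible by Lemma 2. The level and the major counts change by a factor $1+O(\ell v_*)=1+O(\gamma^{-16})$. So (9) holds in both copies in the form
$$h=f_i(g)+v_i\gamma^{-1/2}\xi+O(v_*\gamma^{-2/3}),\qquad f_i(g):=r_i^2g+r_iv_is,$$
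with $s$ given by (6). We have $f_i'(g)=r_i^2+r_i\varepsilon_i/(2s-1)$. By (5), $|f_i'-\kappa_i|\le K_2\varepsilon^2$ on the range of gaps that can occur.

For $j\in H$ put $\delta_j:=(x_j-\tilde x_j)\sqrt\gamma/v_*$. At step $u$, where $0\le u<\ell$, take $i=w_u$ and $i'=w_{u+1}$, and define $d_u,y_u$ as in Lemma 5. In both copies the gap is the distance from route $i$ to route $i'$. The step therefore adds $\kappa_id_u+\sigma_u$ to $\delta_i$, where
$$\sigma_u=\zeta_u+\rho_u,\qquad \zeta_u:=\frac{v_i}{v_*}(\xi-\tilde\xi),\qquad |\rho_u|\le K_2\varepsilon^2|d_u|+o(1). \tag{18}$$
By (4) and (5), differences between coordinates of $\delta$ are $O(\sqrt\gamma)$. Thus $y_u=O(\sqrt\gamma)$ and $Q=O(\gamma)$ throughout.

*A bound that holds on $\mathcal E$.* Let $u\le\ell-B$ and $j\in H$. By Lemma 4, route $j$ next leads at some step $u'$ with $u\le u'<u+B$. Until then $\delta_j$ is fixed, while the leader's coordinate moves successively by $d_u,d_{u+1},\dots$. So at step $u$,
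$$\delta_j-\delta_{w_u}=d_u+\dots+d_{u'-1}.$$
By the Cauchy–Schwarz inequality, with the last $B$ steps bounded separately,
$$\sum_uy_u^2\le K_3\sum_ud_u^2+O(\gamma). \tag{19}$$

Sum (17) over the window and use $\sigma^2\ge\zeta^2/2-\rho^2$. This gives
$$\sum_u\Big(3\beta_1\varepsilon d_u^2+2y_u\zeta_u+\frac{\zeta_u^2}6\Big)\le O(\gamma)+\sum_u\Big(2|y_u\rho_u|+\frac{\rho_u^2}3\Big).$$
By (18), each term of the last sum is at most
$$\varepsilon^2y_u^2+2\rho_u^2/\varepsilon^2\le\varepsilon^2y_u^2+4K_2^2\varepsilon^2d_u^2+o(1).$$
These losses are of order $\varepsilon^2$, the gain on the left is of order $\varepsilon$, and $K_2,K_3$ do not depend on $\varepsilon$. Put $c_1:=\beta_1\varepsilon/K_3$. For small $\varepsilon$, (19) and $\ell\ge\gamma^{3/2}$ now give
$$\sum_u\Psi_u\le o(1)\,\ell\quad\text{on }\mathcal E,\qquad\text{where }\Psi_u:=c_1y_u^2+2y_u\zeta_u+\zeta_u^2/6. \tag{20}$$

*The probability of that bound.* Let $\mathcal A_u$ be the event that, in both copies, the steps before $u$ are regular, the leaders so far are $w_0,\dots,w_u$, and $w_{u+1}$ has the second smallest estimate. Then $\mathcal E\subset\bigcap_u\mathcal A_u$. The event $\mathcal A_u$, and $y_u$ on it, are determined by the history $\mathcal F_u$ before step $u$.

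On $\mathcal A_u$ we have $y_u=O(\sqrt\gamma)$, and $\zeta_u$ satisfies bounds of the form (8) given $\mathcal F_u$. For a small constant $\lambda>0$, the Cauchy–Schwarz inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\begin{aligned}E[e^{-\lambda\Psi_u}\mid\mathcal F_u]&\le e^{-\lambda c_1y_u^2}\,E[e^{-4\lambda y_u\zeta_u}\mid\mathcal F_u]^{1/2}\,E[e^{-\lambda\zeta_u^2/3}\mid\mathcal F_u]^{1/2}\\&\le e^{(C\lambda^2-\lambda c_1)y_u^2}\,(1-c\lambda+C\lambda^2)^{1/2}\le e^{-c_2}\end{aligned}$$
with $c_2>0$. Successive conditioning yields
$$E\Big[\prod_u1_{\mathcal A_u}e^{-\lambda\Psi_u}\Big]\le e^{-c_2\ell}.$$
Together with (20), this gives $P(\mathcal E)\le e^{-c_2\ell/2}$. $\square$

**Theorem 1** Assume (A1) and (A2), and let $\alpha$ be given by (2). For every $\Gamma$-start with $\Gamma$ large there is an event $G$, with $P(G)\to1$ as $\Gamma\to\infty$, that has the following properties.

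(i) On $G$, for all routes $i,j$, as $t\to\infty$,
$$\gamma_i(t)\asymp t^\alpha,\qquad \gamma_i(t)-\gamma_j(t)\to0,\qquad \eta_i(t)\asymp t^{\min(1,\,\alpha/\varepsilon_i)}.$$

(ii) If $N\ge3$ and $\beta_3>\beta_1+\beta_2$, then $\alpha/\varepsilon_3<1$. On $G$ the itinerary alternates between routes $1$ and $2$, apart from $O(n^{\alpha/\varepsilon_3})$ interruptions among its first $n$ terms as $n\to\infty$.

(iii) If $N\ge3$ and $\beta_3<\beta_1+\beta_2$, there is a $c>0$ such that, for all large $n$ and every word $w$ of length $n$,
$$P\big(G\cap\{(I_0,\dots,I_{n-1})=w\}\big)\le e^{-cn}.$$

From the cold start, (i)–(iii) hold for an event $G$ of positive probability.

**Proof** Take $G$ from Lemma 2 and use the coupling of Lemma 3. A burst lasts for time $T_p\asymp b$, so $t\asymp\sum_j\eta_j\asymp\gamma^{1/\alpha}$ for large $t$. Now (i) follows from (4) and Lemma 1(b).

Let $n\ge\Gamma^{1/\alpha}$. By (13), the level at steps $n/2$ to $n$ is $\asymp n^{\alpha/(1-\alpha)}$. Each step led by a minor route $i$ increases $\eta_i^{1-1/q_i}$ by at least a positive constant. So the number of such steps among the first $n$ is
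$$O(\gamma^{q_i-1})=O\big(n^{\alpha(q_i-1)/(1-\alpha)}\big)=O(n^{\alpha/\varepsilon_i}), \tag{21}$$
where the last bound uses $\alpha q_i\le1$. In case (ii) we have $H=\{1,2\}$. Since successive terms of the itinerary differ, (21) proves (ii).

In case (iii), put $\ell:=\lfloor n^{2\alpha}\rfloor$. At steps $n/2$ to $n$ we have $\ell\asymp\gamma^{2(1-\alpha)}$, so Lemma 6 applies there. This range contains at least $n/(3\ell)$ disjoint windows of $\ell+1$ consecutive indices.

We may assume that $w$ obeys (21), since otherwise the probability is zero. For minor $i$ we have $\alpha/\varepsilon_i\to a/\beta_i<1$ as $\varepsilon\to0$, so $\alpha/\varepsilon_i+2\alpha<1$ for small $\varepsilon$. Hence at least $n/(4\ell)$ of the windows contain only major letters. Applying Lemma 6 to these windows in succession proves (iii).

It remains to reach a $\Gamma$-start from the cold start. Fix a large $\Gamma_0$ and put $n_i:=\lceil\frac32\Gamma_0^{q_i}\rceil$. Consider the following history, in which each packet is acknowledged before the next one arrives.

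1. Routes $1,\dots,N$ receive one packet each, in this order, with increasing delays below $1$.
2. For $i=1,\dots,N$ in turn, route $i$ receives $n_i-2$ packets, each with delay below its current estimate. It then receives one slow packet, which lifts its estimate into a prescribed short interval just above $\Gamma_0$.

Take the intervals disjoint and increasing in $i$. This history obeys the routing rule and has positive probability. If the intervals are close enough to $\Gamma_0$, it ends in a $\Gamma$-start with $\Gamma\in[\Gamma_0,\Gamma_0+1]$ and leader $1$. It adds a fixed prefix of length $2N$ to the itinerary. The Markov property completes the proof, after halving $c$. $\square$

**Corollary 1** In case (iii), almost surely on $G$:

(a) for every $\ell$, the itinerary contains at least $e^{c\ell}$ distinct blocks of length $\ell$;

(b) the itinerary differs from every eventually periodic sequence on a set of indices of lower density at least $c'$, for a constant $c'>0$.

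**Proof** Let $\mathcal W$ be a set of fewer than $e^{c\ell}$ words of length $\ell$. For large $k$, the probability that $G$ occurs and the first $k$ disjoint blocks all lie in $\mathcal W$ is at most $(|\mathcal W|e^{-c\ell})^k$. This tends to $0$. There are countably many pairs $(\ell,\mathcal W)$, which proves (a).

For small $c'$, at most $e^{cn/2}$ words of length $n$ differ from a given word in at most $c'n$ places. Part (b) follows from the Borel–Cantelli lemma, since there are countably many eventually periodic sequences. $\square$

In case (ii), by contrast, only $e^{o(n)}$ initial words of length $n$ are possible on $G$ as $n\to\infty$. So the bound in (iii) fails there, and the triangle inequality is the exact criterion under our assumptions.

## 4 Examples

For $N$ identical routes with mean service time $r$ slightly above $1$, take $\beta_i=1$. Then $a=N/(N-1)$, every route is major, and
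$$\alpha=\frac{N(r-1)}{N-r^2}.$$
The Wardrop flow splits the traffic equally and has the bounded mean delay $rN/(N-r)$. On $G$ the estimates do equalize, but their common value grows like $t^\alpha$. The itinerary is chaotic for every $N\ge3$.

The order one might expect is round robin. The following calculation, which the proof does not use, shows why it fails. Drop the noise, freeze the $v_i$ at a common value, and linearize (9) about round robin with equal gaps. The perturbations $u_n$ of $m$ satisfy
$$u_{n+N}=u_n+\kappa(u_{n+1}-u_n)$$
with $\kappa$ slightly above $1$. The root $1$ of the characteristic equation corresponds to a common shift of the $x_i$. For $N=2$ the other root is $\kappa-1$, which is stable. For $N=3$ one root is $-\frac12(1+\sqrt{4\kappa-3})<-1$.

Symmetry is not needed for chaos. Take $\beta=(1,1,\beta_3)$ and $\varepsilon$ small. For $1\le\beta_3<2$, the third route carries a positive fraction of the traffic on $G$, and the itinerary is chaotic. For $\beta_3>2$, it carries only of order $t^{\alpha/\varepsilon_3}$ packets by time $t$, where $\alpha/\varepsilon_3\to2/\beta_3$ as $\varepsilon\to0$. The other two routes then alternate.

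## 5 Concluding remarks

1. The proof needs $\varepsilon$ very small, and we have not optimized the constants. It does not cover the load in the example of [4], which corresponds to $r=1.7$. It also leaves out the borderline cases excluded by (A2).

2. From the cold start we prove positive probability only. We do not know whether the same behavior occurs almost surely.

3. The delays here are untruncated. From a given $\Gamma$-start, the delays on $G$ up to a large time $t$ are $O(t^\alpha)$. A large timeout $\Delta$, as used in [4], is therefore not triggered before a time of order $\Delta^{1/\alpha}$. Our results do not describe the truncated scheme after that time.
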